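# Memoryless Schedulers Are Slow

Claude

*Autonomous unpublished manuscript*

### Matching Maximal $n$-Step Expected Rewards up to a Constant Factor Takes $\Theta(n^{3/2})$ Steps in the Worst Case

**Abstract.** In a countable, finitely branching Markov decision process (MDP) with rewards in $[0,\infty]$, the maximal expected reward is the least fixed point of a Bellman operator. Its Kleene iterates are the maximal step-bounded expected rewards. Memoryless schedulers approach this fixed point too, but standard estimates of their speed depend on the size of the rewards or of the MDP.

We determine their worst-case speed without such parameters. For $Cn\le m\le cn^2/\ln n$, where $c,C$ are absolute constants, the fraction of the maximal $n$-step expected reward that the best memoryless scheduler is guaranteed to collect in $m$ steps is $\exp(-\Theta(n^3/m^2))$. Hence $\Theta(n^{3/2})$ steps are necessary and sufficient for any fixed fraction in $(0,1)$. The lower bound holds for finite MDPs with two actions, even against randomized memoryless schedulers. The upper bound is achieved by deterministic ones.

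## 1 Introduction

Resolving the nondeterminism of a probabilistic program by conditions on its variables amounts to choosing a *memoryless* scheduler for its operational MDP. Such a scheduler does not know how long the program has been running. This paper measures the resulting delay in collecting rewards.

**Fixed Points.** Batz, Kaminski, Matheja, and Winkler [1] characterize expected rewards as least fixed points of Bellman operators. They impose no bound on rewards or expected rewards, since programs provide none. Their proof identifies the $(n+1)$-st Kleene iterate with the optimal $n$-step expected reward. They obtain memoryless optimal schedulers for minimization, and ask whether memoryless schedulers at least approach the *maximal* expected reward [1, Sect. 7].

**Memoryless Schedulers.** The answer is yes. For finite state rewards and possibly infinite expected rewards, it is contained in a theorem of Brázdil, Kučera, and Novotný [2, Thm. 4]. Verscht et al. [3] prove a version for programs with several objectives. These theorems concern the memoryless scheduler's *total* reward and impose no deadline on it.

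Discounting, as used in [2], does give a deadline. Suppose the maximal $n$-step expected reward is $V\in(0,\infty)$ and all rewards are at most $bV$. A memoryless scheduler that is optimal for the discount factor $e^{-\varepsilon/n}$ collects $(1-2\varepsilon)V$ within $O(\frac n\varepsilon\ln\frac{bn}{\varepsilon})$ steps. This is nearly linear in $n$, but it needs the kind of bound that [1] removes. Finite-horizon comparisons with memoryless policies also occur in reinforcement learning, where they depend on the number of states [4] or concern visit counts [5].

**Goal of this Paper.** We ask whether some deadline depends on $n$ and the desired fraction alone, and how small it can be. We know of no earlier result that gives such a deadline or rules out a nearly linear one.

**Contributions and Outline.** Section 2 fixes the model, which is that of [1].

- Section 3 constructs MDPs in which every memoryless scheduler, given $m$ steps, collects at most an $\exp(-\Omega(n^3/m^2))$ fraction of the $n$-step optimum. This holds for $n\le m\le cn^2/\ln n$ (Theorem 1).
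- Section 4 shows that, for $m\ge Cn$, a fraction $\exp(-O(n^3/m^2+n\ln m/m))$ is achievable in every MDP (Theorem 2).
- Section 5 combines these bounds and derives the exponent $3/2$ (Theorem 3).

Two longer calculations are given in the appendix.

**Origins of the Techniques.** Extracting a memoryless scheduler from expected visit counts is classical; see [6]. We apply this construction to a reward-weighted path distribution. Our analysis of it is modeled on Nash's method of averaging the logarithm of a heat kernel [7]. To remove randomization, we use the standard connection between loop erasure, determinants, and Poisson loop soups [8, Ch. 9]. The identities we need are derived below.

## 2 Markov Decision Processes and Expected Rewards

**Definition 1 (MDPs).** An MDP $\mathcal M=(S,\mathsf{Act},P)$ has countably many states and finitely many actions. Each state $s$ enables at least one action $a$, and for each enabled action, $P(s,a,\cdot)$ is a finitely supported probability distribution. A *reward function* is a map $\mathsf{rew}\colon S\to[0,\infty]$.

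A *scheduler* $\mathfrak S$ maps each finite history of states to an enabled action. It is *memoryless* if it depends only on the last state. We write $\sigma$ for memoryless schedulers. A *randomized memoryless scheduler* $\pi$ draws a fresh action from a distribution $\pi(\cdot\mid s)$ at each visit to $s$. Schedulers are deterministic unless stated otherwise.

**Definition 2 (Step-Bounded Expected Rewards).** Let $\mathsf{Prob}_{\mathfrak S}(s_0\dots s_j)$ be the product of the transition probabilities along a path under $\mathfrak S$. Define
$$\mathsf{ER}^{=n}_{\mathfrak S}(s_0)=\sum_{j\le n}\ \sum_{s_1,\dots,s_j}\mathsf{Prob}_{\mathfrak S}(s_0\dots s_j)\cdot\mathsf{rew}(s_j),$$
where $0\cdot\infty=0$, and define $\mathsf{ER}^{=n}_\pi$ likewise. The maximum over all schedulers is $\mathsf{MaxER}^{=n}(s_0)$. The maximum over memoryless schedulers is $\mathsf{MLER}^{=n}(s_0)$.

Both maxima exist by finite branching. For the max-Bellman operator $\Phi$, we have $\mathsf{MaxER}^{=n}=\Phi^{n+1}(0)$ [1, Sect. 6].

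**Definition 3 (Guaranteed Fraction).** Let
$$\mathsf{Frac}(n,m)=\inf\frac{\mathsf{MLER}^{=m}(s)}{\mathsf{MaxER}^{=n}(s)},$$
where the infimum ranges over all MDPs, reward functions, and states with $0<\mathsf{MaxER}^{=n}(s)<\infty$.

This quantity is nondecreasing in $m$.

**Example 1 (One Counter).** Let $K>1$. The initial state moves to counter value $c\in\{1,\dots,L\}$ with probability $K^{-c}/L$, and otherwise to a sink. At $c$, one may *advance* to $c+1$ if $c<L$, or *cash in* by moving to a state that pays $K^c$ once.

Advancing once and then cashing in earns at least $(1-1/L)K$ within three steps. A memoryless scheduler does this from $c$ only if it advances at $c$ and cashes in at $c+1$. That is possible for at most half of the values $c$, so it earns at most $K/2+1$ within three steps. ◁

## 3 A Lower Bound via Stacks of Counters

In Example 1, a few extra steps repair the loss. To prevent this, we nest the example $d$ times and make only the innermost advance profitable. We also make that advance slow.

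### 3.1 The Construction

Fix integers $d\ge1$, $L\ge2$, and a real $\alpha>0$. A *stack* is a word over $\{1,\dots,L\}$ of length at most $d$ in which only the last letter may equal $L$. A stack is *open* if it does not contain $L$. For a nonempty open stack $w$, let $w^+$ be $w$ with its last letter incremented. For the empty stack, put $\langle\rangle^+=\mathsf{goal}$.

We first define an auxiliary MDP $\mathcal A$. Its states are the stacks, $\mathsf{goal}$, a sink $\bot$, and waiting states $(w,1),\dots,(w,d)$ for every open stack $w$ of length $d$.

- The action $\mathsf{call}$ is enabled at each open stack $w$. If $|w|<d$, it leads to $wc$ for a uniformly random letter $c$. If $|w|=d$, it leads to $(w,1)$. We call the latter transition a *gain*.
- The action $\mathsf{ret}$ is enabled at each nonempty stack $wc$ and leads to $w^+$.
- The moves $(w,1)\to\dots\to(w,d)\to w^+$ and $\mathsf{goal}\to\bot\to\bot$ are forced. We label them $\mathsf{call}$.

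Order the stacks lexicographically, with prefixes first. Insert the waiting states of $w$ directly after $w$, and put $\mathsf{goal}$ last. Let $\mathsf{pos}(s)$ be the position of $s$ in this order, starting from $\mathsf{pos}(\langle\rangle)=0$. Every transition not leading to $\bot$ increases $\mathsf{pos}$. Thus every run from $\langle\rangle$ reaches $\mathsf{goal}$. Let $T$ be its number of steps until then, and $G$ its number of gains.

**Definition 4 (Stack MDP).** The MDP $\mathcal M_{d,L,\alpha}$ has the states and actions of $\mathcal A$. The probability of each transition $s\to t\ne\bot$ is multiplied by $e^{\alpha(\mathsf{pos}(s)-\mathsf{pos}(t))}$, and additionally by $e^\alpha$ if the transition is a gain. The combined factor is at most $1$, and the missing probability goes to $\bot$. The only nonzero reward is $\mathsf{rew}(\mathsf{goal})=e^{\alpha\,\mathsf{pos}(\mathsf{goal})}$.

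The position factors telescope along every path to $\mathsf{goal}$. Hence every scheduler satisfies
$$\mathsf{ER}^{=m}_{\mathfrak S}(\langle\rangle)=\mathbb E_{\mathfrak S}\big[e^{\alpha G};\,T\le m\big].\tag{1}$$
The left side refers to $\mathcal M_{d,L,\alpha}$. All expectations $\mathbb E$ in this section refer to $\mathcal A$.

### 3.2 Gains Are Rare under Memoryless Schedulers

Let $\psi(y)=y\ln(1/y)$. This function is concave and at most $1$ on $(0,1]$. The following inequality measures the loss at one level of the stack.

**Lemma 1 (Loss per Level).** Let $0<z<1$ and $\rho=1-\frac12\sqrt{1-z}$. Suppose $Y_0=1$ and $0<Y_j\le z^j$ for $1\le j\le k$. Then
$$\frac1{k+1}\sum_{j=0}^kY_j\ln\frac{z^j}{Y_j}\ \le\ \rho\cdot\psi\Big(\frac1{k+1}\sum_{j=0}^kY_j\Big).$$

*Proof.* See Appendix A.1. ∎

**Lemma 2 (Expected Number of Gains).** For every memoryless $\sigma$ and every $\beta\in(0,1]$,
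$$\mathbb E_\sigma[G;\,T\le m]\ \le\ \frac{1}{\beta d}\exp\Big(\beta m-\frac{d\sqrt\beta}{3}\Big).$$

*Proof.* Put $z=e^{-\beta}$ and take $\rho$ from Lemma 1. For an open stack $w$, consider the run that plays $\mathsf{call}$ at $w$ and then follows $\sigma$ until it reaches $w^+$. Let $G_w$ count its gains. Let $\tau_w$ count its steps, excluding the first step and all $\mathsf{ret}$ steps. Define
$$y_w=\mathbb E[z^{\tau_w}],\qquad a_w=\mathbb E[G_wz^{\tau_w}],\qquad \kappa_i=\frac{\rho^{d-i}}{\beta d}.$$
We show $a_w\le\kappa_{|w|}\psi(y_w)$ by downward induction on $|w|$.

*Base case $|w|=d$.* Here $G_w=1$ and $\tau_w=d$, so equality holds.

*Induction step $|w|=i<d$.* Cut the sequence $1,\dots,L$ after every letter $b$ with $\sigma(wb)=\mathsf{ret}$. Since $L$ is such a letter, this partitions the letters into blocks $\{b-k,\dots,b\}$.

Fix a block and suppose the first step pushes the letter $b-j$. The run then makes calls at $w(b-j),\dots,w(b-1)$ and returns from $wb$. These $j$ subruns are independent, because $\sigma$ is memoryless and their starting states are fixed. The conditional expectation of $z^{\tau_w}$ is therefore
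$$Y_j=z^j\prod_{l=1}^jy_{w(b-l)}.$$
By the induction hypothesis, the conditional expectation of $G_wz^{\tau_w}$ is
$$Y_j\sum_{l=1}^j\frac{a_{w(b-l)}}{y_{w(b-l)}}\ \le\ \kappa_{i+1}Y_j\ln\frac{z^j}{Y_j}.$$
Apply Lemma 1 within each block, and then average over the blocks using concavity of $\psi$. This gives $a_w\le\kappa_{i+1}\rho\,\psi(y_w)$ and completes the induction.

Finally, $\tau_{\langle\rangle}\le T$, so
$$\mathbb E_\sigma[G;T\le m]\le z^{-m}a_{\langle\rangle}\le \frac{e^{\beta m}\rho^d}{\beta d}.$$
Since $1-z\ge\beta/2$, we have $\rho\le e^{-\sqrt\beta/3}$. ∎

**Theorem 1 (Lower Bound).** Let $2\le n\le m\le n^2/(4000\ln n)$. There is a finite MDP with two actions, a single state of nonzero finite reward, and no cycle except a sink's self-loop, in which some state $s$ satisfies $\mathsf{MaxER}^{=n}(s)>0$ and
$$\mathsf{ER}^{=m}_\pi(s)\ \le\ \exp\Big(-\frac{n^3}{20000\,m^2}\Big)\cdot\mathsf{MaxER}^{=n}(s)$$
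for every deterministic or randomized memoryless scheduler $\pi$.

*Proof.* The assumptions force $n>2000$. Put
$$d=\Big\lfloor\frac{n-1}3\Big\rfloor\ge\frac n4,\qquad\beta=\frac{d^2}{36m^2},\qquad\alpha=\frac{d^3}{72m^2}.$$
Choose $L$ with $(1-1/L)^d\ge e^{-\alpha/4}$, and consider $\mathcal M_{d,L,\alpha}$ with $s=\langle\rangle$.

A scheduler with memory can call whenever possible until the first gain, and return afterwards. In $\mathcal A$, with probability $(1-1/L)^d$, it achieves $G=1$ and $T=3d+1\le n$. By (1),
$$\mathsf{MaxER}^{=n}(s)\ge e^{3\alpha/4}.$$

Now let $\sigma$ be memoryless. On the event $T\le m$ we have $G\le m/d$, and hence
$$e^{\alpha G}\le1+\alpha Ge^{\alpha G}\le1+\alpha G\,e^{d^2/(72m)}.$$
The exponent in Lemma 2 equals $-d^2/(36m)$. Thus (1) gives
$$\mathsf{ER}^{=m}_\sigma(s)\le1+\alpha\,\frac{36m^2}{d^3}\,e^{-d^2/(72m)}\le1+\alpha\cdot2304n\cdot n^{-3}\le e^{\alpha/2}.$$
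The ratio is at most $e^{-\alpha/4}$, and $\alpha/4\ge n^3/(18432m^2)$.

No state except $\bot$ is visited twice. A randomized memoryless scheduler may therefore draw all its actions in advance. Its expected reward is an average of those of deterministic memoryless schedulers, so it obeys the same bound. ∎

Rescaling the single reward to $1$ turns Theorem 1 into a statement about step-bounded reachability probabilities. These probabilities are very small, as the discounting estimate from Section 1 shows they must be.

## 4 A Matching Upper Bound

A *finite system* is a finite MDP with finite rewards, except that its distributions may have total mass below $1$. Definition 2 applies unchanged. We fix an initial state $s_0$, construct a randomized scheduler, and then remove the randomization.

### 4.1 Randomized Memoryless Schedulers

**Lemma 3 (Reward-Weighted Visit Counts).** Consider a finite system and let $N=n+1$. There is a randomized memoryless $\pi$ such that, for every integer $r\ge37$,
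$$\mathsf{ER}^{=(2r+1)N}_\pi(s_0)\ \ge\ e^{-648N/r^2}\cdot\mathsf{MaxER}^{=n}(s_0).$$

*Proof.* Assume $V=\mathsf{MaxER}^{=n}(s_0)>0$, and let $\mathfrak S$ attain it. Put $m=(2r+1)N$.

*The scheduler.* Introduce an end marker $\dagger$ and set $P(s,a,\dagger)=\mathsf{rew}(s)$. A *move* is a triple $v=(s,a,t)$ with $a$ enabled at $s$ and $t\in S\cup\{\dagger\}$. A *trace* $\omega$ is a sequence of consecutive moves ending in $\dagger$. Its weight $P(\omega)$ is the product of the weights $P(v)$ of its moves.

Let $\Omega$ consist of the positive-weight traces from $s_0$ that have at most $N$ moves and use the actions of $\mathfrak S$. Their total weight is $V$, so $Q=P/V$ is a distribution on $\Omega$. Expectations in this proof refer to $Q$.

Let $f(v)$ be the expected number of occurrences of $v$. Put $f(s,a)=\sum_tf(s,a,t)$ and $\mu(s)=\sum_af(s,a)$. From now on, sums range only over moves with $f>0$ and states with $\mu>0$. Define
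$$\pi(a\mid s)=\frac{f(s,a)}{\mu(s)},\qquad q(s,a,t)=\frac{f(s,a,t)}{f(s,a)},\qquad g(v)=\ln\frac{P(v)}{q(v)}.$$
At all other states, $\pi$ is arbitrary.

Let $q(\omega)$ be the product of $q$ along $\omega$. The traces in $\Omega$ are disjoint events when $\mathfrak S$ is run with transition probabilities $q$, so $\sum_\Omega q(\omega)\le1$. Jensen's inequality yields
$$\Gamma:=\sum_vf(v)g(v)=\ln V-\mathbb E\ln\frac{q(\omega)}{Q(\omega)}\ \ge\ \ln V.$$

*A potential.* Let $Z_k(s)$ be the sum, over traces from $s$ with at most $k$ moves, of the product of the factors $\pi(a\mid s')P(s',a,t)$ along the trace. Put $Z_k(\dagger)=1$. Then
$$Z_k(s)=\sum_{a,t}\pi(a\mid s)P(s,a,t)Z_{k-1}(t),\qquad Z_m(s_0)\le\mathsf{ER}^{=m}_\pi(s_0).$$
Moreover, $Z_k(s)$ is nondecreasing in $k$. It is positive for $k\ge N$, as a suffix of a trace in $\Omega$ shows. For $k\ge N$, put
$$u_k=\ln Z_k,\qquad U_k=\sum_s\mu(s)u_k(s),\qquad\Delta=\Gamma-u_m(s_0).$$
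It suffices to prove $\Delta\le648N/r^2$. We may assume $\Delta>0$.

*The potential must grow.* For $k>N$ and $v=(s,a,t)$, let
$$\xi_k(v)=g(v)+u_{k-1}(t)-u_k(s).$$
The recursion for $Z_k$ gives $\sum_vf(v)e^{\xi_k(v)}=\sum_vf(v)\le N$. Write $x^+=\max(x,0)$. Since $x^+\le e^x$ and $(x^+)^2/2\le e^x-1-x$, we obtain
$$\sum_vf(v)\xi_k^+(v)\le N,\qquad J_k:=-\sum_vf(v)\xi_k(v)\ge\frac12\sum_vf(v)\xi_k^+(v)^2.\tag2$$
Every visit to a state, except the initial one, is the target of a move. Hence $\sum_{s,a,t}f(s,a,t)u_{k-1}(t)=U_{k-1}-u_{k-1}(s_0)$. For $N<k\le m$, it follows that
$$U_k-U_{k-1}=J_k+\Gamma-u_{k-1}(s_0)\ge J_k+\Delta.\tag3$$

For $1\le i\le r$, define
$$I_i=\big((2i-1)N,(2i+1)N\big],\quad D_i=U_{(2i+1)N}-U_{(2i-1)N},\quad c_i=\min\{1,\sqrt{D_i}/N\}.$$
By (3), $D_i\ge2N\Delta$ and $D_i\ge\sum_{k\in I_i}J_k$. By (2) and Cauchy–Schwarz,
$$\sum_{k\in I_i}\sum_vf(v)\xi_k^+(v)\le\min\{2N^2,\,2N\sqrt{D_i}\}=2N^2c_i.\tag4$$

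*Short traces limit the growth.* Write $\omega=v_0v_1\dots$. Let $s_j$ be the source of $v_j$, with $s_j=\dagger$ once the trace has ended. For $k\ge2N$, put $B_k=\mathbb E\sum_l\xi^+_{k-l}(v_l)$.

If $k$ lies in the upper half of $I_i$, then all indices $k-l$ lie in $I_i$. The sum of $B_k$ over these $N$ values of $k$ is thus bounded by (4). So some $k_i$ in that half satisfies $B_{k_i}\le2Nc_i$.

For $h<i$ and $0\le j<N$, telescoping gives
$$\sum_{l<j}\xi_{k_i-l}(v_l)+\sum_{l\ge j}\xi_{k_h-l}(v_l)=\sum_lg(v_l)-u_{k_i}(s_0)+u_{k_i-j}(s_j)-u_{k_h-j}(s_j),$$
where the sums range over the moves of $\omega$. Take expectations. We have $\Gamma-u_{k_i}(s_0)\ge\Delta>0$, as well as $k_i-j\ge(2i-1)N$ and $k_h-j\le(2h+1)N$. Monotonicity of $u_k$ therefore gives
$$\mathbb E\big[u_{(2i-1)N}(s_j)-u_{(2h+1)N}(s_j)\big]\le B_{k_h}+B_{k_i}\le2N(c_h+c_i).$$
Summing over $j$ yields $\sum_{h<l<i}D_l\le2N^2(c_h+c_i)$, and so
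$$\sum_{h<l<i}c_l^2\le2(c_h+c_i).\tag5$$

*Counting.* Let $x\in\{1,\frac12,\frac14,\dots\}$, and suppose exactly $p$ indices $l$ have $c_l\in(x/2,x]$. If $p\ge3$, apply (5) to the first and last of them to get $(p-2)x^2/4\le4x$. In all cases, $p\le18/x$.

Only values $x\ge c_{\min}:=\min_ic_i$ contribute, so $r\le36/c_{\min}$. In particular $c_{\min}<1$. A minimizing index $i$ thus satisfies
$$2N\Delta\le D_i=N^2c_{\min}^2\le1296N^2/r^2.\qquad∎$$

### 4.2 Deterministic Memoryless Schedulers

In the presence of cycles, drawing the actions of $\pi$ in advance changes the expected reward. The next lemma shows that a small discount and a longer horizon pay for removing the randomization.

**Lemma 4 (Derandomization with a Deadline).** Consider a finite system and a randomized memoryless $\pi$. Let $k\ge0$ and $M\ge\max\{100,8(k+1)\}$ be integers, and put $\lambda=16\ln M/M$. Let $R$ be the value of $\mathsf{ER}^{=k}_\pi(s_0)$ after multiplying all transition probabilities by $e^{-\lambda}$. Then, in the original system,
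$$\mathsf{MLER}^{=k+2M}(s_0)\ge(1-1/M)\,R.$$

*Proof.* See Appendix A.2. ∎

**Theorem 2 (Upper Bound).** There is an absolute constant $C$ such that, for all $n\ge1$ and $m\ge Cn$, every MDP with rewards in $[0,\infty]$ satisfies, at every state $s_0$,
$$\mathsf{MLER}^{=m}(s_0)\ \ge\ \exp\Big(-C\Big(\frac{n^3}{m^2}+\frac{n\ln m}{m}\Big)\Big)\cdot\mathsf{MaxER}^{=n}(s_0).$$
The witnessing scheduler may depend on $s_0$, $n$, and $m$.

*Proof.* Suppose a state of reward $\infty$ is reachable within $n$ steps. A shortest path to it repeats no state. Some memoryless scheduler follows this path with positive probability and earns $\infty$.

Otherwise, delete all states not reachable within $n$ steps. The result is a finite system with the same $n$-step optimum. Extending one of its schedulers to the original MDP cannot decrease the expected reward.

Put $M=\lfloor m/3\rfloor$ and $k=\lfloor M/8\rfloor-1$. Let $r$ be the largest integer with $(2r+1)(n+1)\le k$. For large enough $C$, we have $M\ge100$, $r\ge37$, and $r=\Theta(m/n)$.

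Multiplying all transition probabilities by $e^{-\lambda}$, with $\lambda=16\ln M/M$, retains at least a fraction $e^{-\lambda n}$ of the $n$-step optimum. Apply Lemma 3 to this discounted system, and Lemma 4 to the resulting $\pi$. Since $k+2M\le m$,
$$\mathsf{MLER}^{=m}(s_0)\ge(1-1/M)\,e^{-648(n+1)/r^2}\,e^{-\lambda n}\,\mathsf{MaxER}^{=n}(s_0).$$
This has the claimed form. ∎

## 5 The Delay of Memoryless Schedulers

**Theorem 3 (Worst-Case Delay).** There are absolute constants $c,C>0$ with the following properties.

1. For $n\ge2$ and $Cn\le m\le cn^2/\ln n$,
$$e^{-Cn^3/m^2}\le\mathsf{Frac}(n,m)\le e^{-cn^3/m^2}.$$
2. Fix $\varphi\in(0,1)$. For all sufficiently large $n$, the least $m$ with $\mathsf{Frac}(n,m)\ge\varphi$ satisfies
$$\frac{c\,n^{3/2}}{\sqrt{\ln(1/\varphi)}}\le m\le\frac{C\,n^{3/2}}{\sqrt{\ln(1/\varphi)}}.$$

Both statements also hold if randomized memoryless schedulers are admitted.

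*Proof.* If $m\le n^2/\ln n$, then $m\ln m=O(n^2)$, so $n\ln m/m=O(n^3/m^2)$. Part 1 now follows from Theorems 1 and 2. For large $n$, every fixed positive multiple of $n^{3/2}$ lies in the range of Part 1. Part 2 follows by monotonicity in $m$, after adjusting the constants. Theorem 1 covers randomized schedulers, and admitting them preserves Theorem 2. ∎

## 6 Conclusion

In the generality of [1], memoryless schedulers match each Kleene iterate of the max-Bellman operator up to any fixed fraction below $1$, within a deadline independent of the MDP. For the $n$-step optimum, that deadline has order $n^{3/2}$. Neither randomization nor a restriction to finite MDPs with two actions improves the exponent.

Our lower-bound MDPs have at least exponentially many states in $n$. We have not determined the delay for MDPs of polynomial size, nor the exact trade-off beyond $m\approx n^2/\ln n$.

## A Omitted Proofs

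### A.1 Proof of Lemma 1

For $k=0$, both sides vanish. Let $k\ge1$ and $\delta=1-z$. Put
$$Y=\sum_jY_j,\qquad Z=\sum_jz^j,\qquad H=\ln\frac ZY\ge0,\qquad W=\ln\frac{k+1}Z\ge0.$$
Consider the distributions $q_j=Y_j/Y$ and $r_j=z^j/Z$, and let $D=\sum_jq_j\ln(q_j/r_j)$. After division by $Y/(k+1)$, the claim reads $H-D\le\rho(H+W)$. Equivalently,
$$D+W\ge\tfrac12\sqrt\delta\,(H+W).$$

We have $D=\sum_j\big(q_j\ln(q_j/r_j)-q_j+r_j\big)$, and every summand is nonnegative. Keeping only $j=0$, where $q_0/r_0=e^H$, gives
$$D\ge\frac{He^H-e^H+1}{Z}\ge\frac{H^2}{2Z}.$$
Next, $1-z^j\ge\frac jk(1-z^k)$ by concavity, and $1-z^{k+1}\le2(1-z^k)$. Therefore
$$W\ge1-\frac Z{k+1}\ge\frac{1-z^k}2\ge\frac{1-z^{k+1}}4=\frac{\delta Z}4.$$
By the inequality of arithmetic and geometric means,
$$D+W\ge\frac{H^2}{2Z}+\frac{\delta Z}8+\frac W2\ge\frac{\sqrt\delta\,H}2+\frac W2\ge\frac{\sqrt\delta}2(H+W).\qquad∎$$

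### A.2 Proof of Lemma 4

We use a family of distributions on deterministic memoryless schedulers, indexed by a discount rate $\theta\in[\lambda,1]$. Each preserves the discounted weight of every loop-erased path. At $\theta=1$, little time is spent in loops. If this remains true at $\theta=\lambda$, we are done. Otherwise, the loop time passes through $(M,2M]$ at intermediate rates, where removing the discount gives a large gain.

The assumptions imply $\lambda\le1$ and, for all $\theta\in[\lambda,1]$,
$$e^{\theta M/2}\ge M^8,\qquad\frac1{1-e^{-\theta}}\le\frac1{1-e^{-\theta/2}}\le M.\tag6$$

**Loop Erasure.** Let $\varrho$ be $\pi$ or a deterministic memoryless scheduler, with transition matrix $P_\varrho$. For $X\subseteq S$, put
$$D^X_\varrho=\det(I-e^{-\theta}P_\varrho|_X)>0.$$

Every path from $s_0$ decomposes uniquely into a simple path $\eta=x_0\dots x_l$ and, at each $x_i$, a closed walk avoiding $x_0,\dots,x_{i-1}$. To obtain the decomposition, cut at the last visit to $x_0$, then at the last visit to the next state $x_1$, and so on. Let $w_\varrho(\eta,j)$ be the total probability of the paths with simple part $\eta$ whose closed walks have $j$ steps in total.

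By Cramer's rule, the discounted weight of all closed walks at $x$ within $X$ is $D_\varrho^{X\setminus\{x\}}/D_\varrho^X$. These ratios telescope. Let $A$ be the set of states outside $\eta$, and let $P_\varrho(\eta)$ be the probability of $\eta$. Then
$$\sum_jw_\varrho(\eta,j)e^{-\theta j}=P_\varrho(\eta)\Lambda_\varrho(\theta),\qquad\Lambda_\varrho(\theta)=D^A_\varrho/D^S_\varrho.\tag7$$
We consider only those $\eta$ with at most $k$ steps and $P_\pi(\eta)>0$.

For deterministic $\sigma$, the expansion $-\ln\det(I-F)=\sum_{j\ge1}\operatorname{tr}(F^j)/j$ gives
$$\ln\Lambda_\sigma(\theta)=\sum_\gamma\iota(\gamma),\qquad\iota(\gamma)=\frac{P_\sigma(\gamma)e^{-\theta|\gamma|}}{|\gamma|}.$$
Here $\gamma$ ranges over closed walks of positive length, with a designated starting point, that meet $\eta$.

Independently for each $\gamma$, take a Poisson number of copies with mean $\iota(\gamma)$. Let $\ell$ be the total length of all copies. Then $\mathbb E_\sigma[e^{-t\ell}]=\Lambda_\sigma(\theta+t)/\Lambda_\sigma(\theta)$ for $t\ge0$. Comparing coefficients with (7) yields
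$$w_\sigma(\eta,j)=P_\sigma(\eta)\Lambda_\sigma(\theta)\,e^{\theta j}\Pr\nolimits_\sigma(\ell=j).$$

**Mixtures.** Put $\pi(\sigma)=\prod_s\pi(\sigma(s)\mid s)$. Determinants are linear in each row, so both
$$\nu_\theta(\sigma)=\pi(\sigma)\frac{D^S_\sigma}{D^S_\pi}\qquad\text{and}\qquad\nu^\eta_\theta(\sigma)=\pi(\sigma)\frac{P_\sigma(\eta)D^A_\sigma}{P_\pi(\eta)D^A_\pi}$$
are probability distributions. Write $\Pr^\eta_\theta$ for the law obtained by drawing $\sigma$ from $\nu^\eta_\theta$ and then drawing $\ell$. Substitution gives
$$\sum_\sigma\nu_\theta(\sigma)w_\sigma(\eta,j)=P_\pi(\eta)\Lambda_\pi(\theta)\,e^{\theta j}\Pr\nolimits^\eta_\theta(\ell=j).\tag8$$
Define
$$p_\eta(\theta)=\Pr\nolimits^\eta_\theta(\ell\le M),\qquad q_\eta(\theta)=\Pr\nolimits^\eta_\theta(M<\ell\le2M).$$

**Claim.** For every $\eta$ under consideration,
$$1-6M^{-2}\le p_\eta(\lambda)+5M^3\int_\lambda^1q_\eta(\theta)\,d\theta.\tag9$$

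We first deduce the lemma. Put $B=\mathsf{MLER}^{=k+2M}(s_0)$ and
$$W(\eta)=\mathsf{rew}(x_l)\sum_{j\le k}e^{-\lambda j}w_\pi(\eta,j).$$
Then $R\le\sum_\eta W(\eta)$. By (7), the quantity $\mathsf{rew}(x_l)P_\pi(\eta)\Lambda_\pi(\theta)$ is at least $W(\eta)$ for $\theta=\lambda$, and at least $e^{-\theta k}W(\eta)$ in general.

The $\nu_\theta$-average of the $(k+2M)$-step expected rewards is at most $B$. Hence (8) implies
$$B\ge\sum_\eta W(\eta)p_\eta(\lambda),\qquad B\ge e^{\theta(M-k)}\sum_\eta W(\eta)q_\eta(\theta)\ge M^8\sum_\eta W(\eta)q_\eta(\theta).$$
Multiply (9) by $W(\eta)$ and sum over $\eta$. This gives $(1-6M^{-2})R\le(1+5M^{-5})B$, which proves the lemma because $M\ge100$.

**Proof of the Claim.** Fix $\eta$. Let $h(\sigma)=\Pr_\sigma(\ell\le M)$ and $q_\sigma=\Pr_\sigma(M<\ell\le2M)$. We bound the derivative of $p_\eta=\sum_\sigma\nu^\eta_\theta(\sigma)h(\sigma)$.

Let $b_j=\sum_{|\gamma|=j}\iota(\gamma)$. The closed walks of length $j$ through a given state $x$ have total $P_\sigma$-weight at most $jP_\sigma^j(x,x)\le j$. With (6), this gives
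$$b_j\le(k+1)e^{-\theta j},\qquad\sum_jjb_je^{\theta j/2}\le M^3.\tag{10}$$

*Step 1: Influence of single states.* For $x\in A$, let $\ell_x$ be the total length of the sampled walks that visit $x$. Put $h_x(\sigma)=\Pr_\sigma(\ell-\ell_x\le M)$. Then $h_x\ge h$, and $h_x$ does not depend on $\sigma(x)$.

Let $y_x=\sum_{\gamma\ni x}\iota(\gamma)e^{\theta|\gamma|/2}$. The Poisson formula gives $\mathbb E_\sigma[e^{\theta\ell_x/2}]\le e^{y_x}$. By (10), $\sum_xy_x\le M^3$. Dropping the requirement that $\gamma$ meet $\eta$, the determinant expansion gives
$$e^{y_x}\le(I-e^{-\theta/2}P_\sigma)^{-1}(x,x)\le M.$$
Markov's inequality for $e^{\theta\ell_x/2}-1$, together with $e^y-1\le ye^y$, now yields
$$\sum_x\Pr\nolimits_\sigma(\ell_x>M)\le\frac{M^4}{M^8-1}\le2M^{-4}.$$

The difference $h_x-h$ is the probability that $\ell-\ell_x\le M<\ell$. If $\ell\le2M$, this event holds for at most $2M$ states $x$. If $\ell>2M$, it requires $\ell_x>M$. Thus
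$$\sum_{x\in A}(h_x-h)\le2Mq_\sigma+2M^{-4}.\tag{11}$$

*Step 2: Derivative of $h$.* The generating function of $\ell$ gives
$$\partial_\theta\Pr\nolimits_\sigma(\ell=i)=\Big(\sum_jjb_j-i\Big)\Pr\nolimits_\sigma(\ell=i),\qquad i\Pr\nolimits_\sigma(\ell=i)=\sum_jjb_j\Pr\nolimits_\sigma(\ell=i-j).$$
Summing over $i\le M$, we get
$$\partial_\theta h=\sum_jjb_j\Pr\nolimits_\sigma(\ell\le M<\ell+j).$$
For $j\le M$, the event implies $M<\ell+j\le2M$. By the second identity, these terms sum to at most $2Mq_\sigma$. By (6) and (10), the terms with $j>M$ sum to at most $M^{-5}$. Hence
$$\partial_\theta h\le2Mq_\sigma+M^{-5}.\tag{12}$$

*Step 3: Derivative of the mixture.* In this step, restrict all matrices to $A$, and put $\mathcal G_\varrho=(I-e^{-\theta}P_\varrho)^{-1}$. We have
$$\partial_\theta\ln D^A_\varrho=\operatorname{tr}\mathcal G_\varrho-|A|,\qquad\mathcal G_\sigma-\mathcal G_\pi=e^{-\theta}\mathcal G_\sigma(P_\sigma-P_\pi)\mathcal G_\pi.$$
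Therefore $\partial_\theta\ln\nu^\eta_\theta(\sigma)=\sum_{x\in A}\zeta_x(\sigma)$, where
$$\zeta_x(\sigma)=e^{-\theta}\sum_{s,t\in A}\mathcal G_\sigma(s,x)\,(P_\sigma-P_\pi)(x,t)\,\mathcal G_\pi(t,s).$$
Both inverse matrices are nonnegative with row sums at most $M$, so $|\zeta_x|\le2M^2$.

The product $D^A_\sigma\mathcal G_\sigma(s,x)$ is a cofactor that omits row $x$. It therefore does not depend on $\sigma(x)$, and neither do $P_\sigma(\eta)$ and $h_x$. Consequently, $\nu^\eta_\theta\zeta_xh_x$ depends on $\sigma(x)$ only through the linear factor
$$\pi(\sigma(x)\mid x)\,(P_\sigma-P_\pi)(x,\cdot),$$
which sums to zero over $\sigma(x)$. We may thus subtract $h_x$ from $h$ and apply (11):
$$\sum_\sigma(\partial_\theta\nu^\eta_\theta)\,h=\sum_\sigma\nu^\eta_\theta\sum_{x\in A}\zeta_x\,(h-h_x)\le4M^3q_\eta+4M^{-2}.$$
Together with (12), this shows
$$p_\eta'(\theta)\le5M^3q_\eta(\theta)+5M^{-2}.\tag{13}$$

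*Step 4: The endpoint.* At $\theta=1$, (10) gives
$$\mathbb E_\sigma[e^{\ell/2}]\le\exp\Big((k+1)\sum_{j\ge1}e^{-j/2}\Big)\le e^{M/4}.$$
Hence $p_\eta(1)\ge1-e^{-M/4}\ge1-M^{-2}$. Integrating (13) over $[\lambda,1]$ proves (9). ∎
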